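# Trading Tree Width for Locality: Grammars as Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what it costs to write the parse distribution of a probabilistic context free grammar as a Markov random field (MRF) of small tree width. The MRF may have arbitrary hidden variables and may encode parse trees in any way. We measure its *width* $w$, the logarithm of the size of the largest junction tree table, and its *spread* $r$, the number of tables that must be consulted to read off one phrase or production. For strings of length $n$ the optimal trade-off is $wr^2=n^{1+o(1)}$. The lower bound holds for one fixed grammar, even for approximations with total variation error $0.99$. The upper bound is exact and holds for every grammar. In particular, local encodings need linear tree width, and polynomial size junction trees become possible at spread $n^{1/2+o(1)}$. For mildly context sensitive grammars of fan-out $f$ the threshold is $n^{1-1/(2f)+o(1)}$.

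## 1 Introduction

Markov random fields (MRFs) of small tree width are solved by the junction tree algorithm. Probabilistic context free grammars (PCFGs) are solved by chart parsing. One would like the second fact to be an instance of the first. McAllester, Collins and Pereira [11] observed that the obvious MRF for the parse distribution $P(y|x)$ has large tree width, and they introduced case-factor diagrams (CFDs) as a formalism covering both kinds of model. Their observation concerns one encoding. It leaves open whether better variables would turn a grammar into a tractable MRF.

The answer depends on what is asked of the encoding. A parsing model is used through its features, which say that a given phrase or production occurs at a given place. In an ordinary MRF each feature belongs to one table of the junction tree, where its weight is stored and its marginal is read. More generally, we say that an encoding has *spread* $r$ if each feature is determined by at most $r$ tables. It has *width* $w$ if no table has more than $2^w$ entries. For Boolean variables, width is tree width plus one.

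This paper finds the whole trade-off between the two quantities. There is a fixed PCFG for which every encoding on a suitable string of length $n$ satisfies
$$wr^2=\Omega(n).$$
Hidden variables do not help, nor do arbitrary decoding functions, nor does approximation to any fixed total variation error below one. Conversely, for every grammar, every $\varepsilon>0$ and every $\mu\le n$ there is an exact encoding with
$$w=O(\mu\log n),\qquad r=O(n^{\varepsilon}\sqrt{n/\mu}).$$
So a PCFG can be made into a polynomial size junction tree with about $\sqrt n$ tied copies of each feature, and in general not with fewer.

The square root has a simple origin. A subtree with a smaller subtree removed covers two intervals of the string. A table can relate two intervals only if it serves both, and arranging for most pairs to meet takes about $\sqrt n$ tables per position. In a grammar whose phrases have up to $f$ discontinuous components, such a fragment covers $2f$ intervals. We prove matching bounds for these grammars too, with exponent $1-1/(2f)$.

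We also treat the simplest ambiguous grammar, $S\to SS\mid a$. At spread one it needs width $\Theta(n)$ exactly, and width $\sqrt n$, up to a logarithmic factor, approximately.

Several bodies of earlier work bear on these results. Pynadath and Wellman [14] encode PCFGs as Bayesian networks, and Chiang and Riley [4] convert factor graph grammars with finite languages to single factor graphs. Neither construction keeps the tree width small. In algebraic complexity, Mengel [12] and Capelli, Durand and Mengel [3] simulate circuits of polynomial size and degree by tree-shaped networks, and Hrubeš, Wigderson and Yehudayoff [10] use universal trees for a similar purpose. Such results give polynomial size encodings when features may be repeated freely. They do not ask how much repetition is needed.

At spread one, lower bounds follow the communication method for structured circuits [13, 2]; see [17] for a recent separation for probabilistic circuits. Equality under an unknown shift, on which our hard grammar is based, goes back to Fortune, Hopcroft and Schmidt [7]. The standard way to handle $r$ copies of each variable [1] loses a factor exponential in $r$, so it says nothing near the threshold. We use instead a common information argument in the spirit of Wyner [16], with entropy inequalities of Shearer type [5, 8]. Our upper bound combines the critical nodes of Gazit, Miller and Teng [9] with a covering design. To our knowledge, neither side of the trade-off was previously known.

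## 2 Width and Spread

Logarithms are to base two. Following [11], a *linear Boolean model* (LBM) consists of a finite set $V$ of Boolean *features*, a nonempty set $F$ of feasible truth assignments, and a real weight $\Psi(z)$ for each feature $z$. The energy $\Psi(y)$ of $y\in F$ is the total weight of its true features, and $P(y)\propto e^{-\Psi(y)}$.

An MRF has finitely many variables with finite domains, and energy terms with values in $\mathbb R\cup\{\infty\}$. It gives a configuration $\omega$ a probability $\pi(\omega)$ proportional to the exponential of minus its total energy.

**Definition 1** *A junction tree for an MRF is a tree of sets of variables, called bags, such that the variables of each energy term lie in a common bag and the bags containing any one variable are connected. It has width $w\ge1$ if no bag has more than $2^w$ joint values.*

**Definition 2** *A representation of an LBM is an MRF, a junction tree for it, and a decoder $\Gamma$ from configurations to truth assignments on $V$. It has spread $r\ge 1$ if each feature $z$ has at most $r$ bags, its sites, whose variables determine $\Gamma(\omega)(z)$.*

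Let $Q$ be the distribution of $\Gamma(\omega)$. It may give positive probability to infeasible assignments. The *overlap* of the representation is
$$\delta=\sum_y\min(P(y),Q(y)),$$
which is one minus the total variation distance. The representation is *exact* if $\delta=1$. It is *faithful* if $\Gamma$ is an energy preserving bijection from the finite energy configurations to $F$. A faithful representation is exact, and it also preserves the partition function and the Viterbi assignment.

We will use two standard facts. First, by duplicating bags we can make the junction tree binary and give each site of each feature its own leaf. This does not change the width.

Second, suppose we delete $k$ edges of the tree. Call the resulting components *parts*, and let $\sigma$ be the joint value of the variables shared across deleted edges. Then $\sigma$ takes at most $2^{kw}$ values. Given $\sigma$, the remaining variables of the different parts are independent.

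## 3 Parse Distributions as Charts

The following definition lets us treat all the grammars at once.

**Definition 3** *A chart $\mathcal C$ of fan-out $f$ on $n$ words consists of items and rules. Each item $u$ has a nonempty yield $Y(u)\subseteq\{1,\dots,n\}$ that is a union of at most $f$ intervals, and we write $|u|=|Y(u)|$. A designated root item yields all words. A branch rule $u\to v\,v'$ requires $Y(u)$ to be the disjoint union of $Y(v)$ and $Y(v')$. A terminal rule has a head $u$ with $|u|=1$ and no children.*

A *parse* is a derivation tree from the root, and we assume that one exists. We write $|\mathcal C|$ for the number of items and rules. The LBM of the chart has one feature for each rule, and its feasible assignments are the parses. When $f=1$ we also include a *phrase feature* for each item, true when the item occurs in the parse.

A weighted context free grammar in Chomsky normal form and a string $x$ give a chart of fan-out one. Its LBM is the one defined in Section 4 of [11].

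By a *grammar of fan-out $f$* we mean a weighted linear context free rewriting system [15] in the analogous normal form. Each nonterminal spans at most $f$ nonempty substrings. Each production either emits one word or combines two nonterminals, concatenating some of their substrings. For a fixed grammar the chart has size polynomial in $n$. Casing on the rule used at each item and factoring over its children, as in Section 7 of [11], gives a CFD of size $O(|\mathcal C|)$.

Throughout we write $d=2f$.

## 4 A Lower Bound for Parsing

Consider the following grammar $G_1$, in which $c$ ranges over $\{0,1\}$.
$$S\to T\,R\qquad T\to B_c\,U_c\qquad U_c\to T\,A_c\mid R\,A_c$$
$$R\to C\,R\mid a\qquad C\to a\qquad A_c\to a\qquad B_c\to b$$
The nonterminal $R$ generates *filler*. A word generated by $A_c$ or $B_c$ has *tag* $c$. Thus $T$ repeatedly picks a bit and places a word with that tag at each end of its span.

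The grammar $G_f$ does the same with $f$ substrings. It starts with $f$ nonempty filler strings. In each round it picks a bit $c$ and attaches a word with tag $c$ to both ends of each substring. This takes $d$ binary steps in a fixed order, with the nonterminal remembering $c$. The word attached at the left of the first substring is $b$, and all other words are $a$. Finally, the grammar appends a nonempty filler string to each substring and concatenates them. All weights are zero.

Let $m=\lfloor n/(2d)\rfloor$ and take the input $x=b^ma^{n-m}$. Let $t_j$ be the feature saying that word $j$ is emitted with tag 1. A parse is specified by a bit vector $\mathbf c\in\{0,1\}^m$ and positive gap lengths $\mathbf g=(g_1,\dots,g_d)$ with sum $n-dm$. In this parse,
$$t_1\cdots t_n=\mathbf c\;0^{g_1}\;\mathbf c^{\rm rev}\;0^{g_2}\;\cdots\;\mathbf c\;0^{g_{d-1}}\;\mathbf c^{\rm rev}\;0^{g_d}.$$
The distribution $P$ is uniform on pairs $(\mathbf g,\mathbf c)$. For $G_1$ the same posterior results from any positive rule probabilities that are symmetric in $c$, so the example is a PCFG.

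The number $N$ of gap vectors satisfies $N=\Theta(n^{d-1})$ and $N\le n^{d-1}$. Bit $c_i$ occurs at $d$ positions, the first of which is $i$. For fixed $i$, the other $d-1$ positions determine $\mathbf g$.

**Theorem 1** *Consider any representation of the parse distribution of $G_f$ on $x$, with width $w$, spread $r$ and overlap $\delta$. Then*
$$w\,r^{d/(d-1)}=\Omega(\delta n/\log n),$$
*where the constant depends only on $f$. For the context free grammar $G_1$,*
$$w\,r^2=\Omega(\delta n).$$

The proof uses only the sites of the features $t_j$. It needs a lemma on entropy. For discrete random variables $X_v$ and a set $S$ of indices, the *total correlation* is
$$\mathcal T(S)=\sum_{v\in S}H(X_v)-H(X_S).$$
We write $\mathcal T$ for the total correlation of all the variables.

**Lemma 2** *(a) If each index lies in at most $\theta$ of the sets $S_1,S_2,\dots$, then $\sum_i\mathcal T(S_i)\le\theta\,\mathcal T$.*

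*(b) Suppose $W$ is a function of $X_{S_\ell}$ for each $\ell=1,\dots,d$, and $S_1\cap\dots\cap S_d=\emptyset$. Then $H(W)\le(d-1)\,\mathcal T(S_1\cup\dots\cup S_d)$.*

**Proof:** For (a), order the indices. The chain rule gives
$$\mathcal T(S)=\sum_{v\in S}I(X_v;X_{\{u\in S:u<v\}})\le\sum_{v\in S}I(X_v;X_{<v}).$$
The sum of $I(X_v;X_{<v})$ over all $v$ is $\mathcal T$, and (a) follows.

For (b), let $S$ be the union. Partition $S$ into $d$ blocks so that block $\ell$ is disjoint from $S_\ell$, and let $Z_\ell$ be the variables of block $\ell$. Given $Z_{<\ell}$, the variable $W$ is a function of $Z_{>\ell}$. Therefore
$$H(W)=\sum_\ell I(W;Z_\ell\mid Z_{<\ell})\le\sum_{\ell<d}I(Z_{>\ell};Z_\ell\mid Z_{<\ell}).$$
Each term is at most the mutual information between $Z_\ell$ and all the other blocks, which is at most $\mathcal T(S)$. ∎

**Proof of Theorem 1:** We may assume that $n$ is large and $\delta\ge1/n$. Let $\theta$ be a parameter to be chosen below. We will show that $wr\ge\theta/(32d)$. This is trivial for $\theta<1$, so assume $\theta\ge1$.

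*Cutting the tree.* Make the junction tree binary, with a separate marked leaf for each site of each $t_j$. There are at most $nr$ marks. Working upward, delete the edge above a node whenever the component below it has more than $\theta/2$ marks. This deletes at most $2nr/\theta$ edges, and every part has at most $\theta$ marks. Let $\sigma$ be as in Section 2, and let $X_v$ be the remaining variables of part $v$.

*Restricting to the overlap.* Define a distribution on configurations by
$$\pi'(\omega)=\pi(\omega)\,\frac{\min(P(y),Q(y))}{\delta\,Q(y)},\qquad y=\Gamma(\omega).$$
From now on all entropies and expectations refer to $\pi'$. We have $\pi'\le\pi/\delta$. The decoded assignment is always a parse $(\mathbf g,\mathbf c)$, and no parse has probability above $1/(\delta N2^m)$. Hence $H(\mathbf c\mid\mathbf g)\ge m-\log(1/\delta)$, and so
$$m-\log n\le H(\sigma)+H(\mathbf c\mid\sigma,\mathbf g)\le\frac{2nrw}{\theta}+H(\mathbf c\mid\sigma,\mathbf g).\tag{1}$$

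For each value of $(\sigma,\mathbf g)$, let $\mathcal T$ be the total correlation of the $X_v$ under $\pi'(\cdot\mid\sigma,\mathbf g)$. Total correlation is at most the relative entropy to any product distribution, and $\pi(\cdot\mid\sigma)$ is a product distribution. Thus
$$\begin{aligned}\mathbb E\,\mathcal T&\le\mathbb E\log\frac{\pi'(\omega\mid\sigma,\mathbf g)}{\pi(\omega\mid\sigma)}\\&=\mathbb E\log\frac{\pi'(\omega)}{\pi(\omega)}+\mathbb E\log\frac{\pi(\sigma)}{\pi'(\sigma)}+H(\mathbf g\mid\sigma)\\&\le\log(1/\delta)+\log N\le d\log n.\end{aligned}\tag{2}$$
The middle term on the second line is minus a relative entropy, so it is at most zero.

*Most bits have no common part.* Call $i$ *bad* for $\mathbf g$ if a single part contains a site of $t_j$ for every one of the $d$ positions $j$ of bit $i$. Otherwise call $i$ *good*. The sites of $t_i$ lie in at most $r$ parts, and each part serves at most $\theta$ positions. So $i$ is bad for at most $r\theta^{d-1}$ gap vectors. Each gap vector has probability at most $1/(\delta N)$. The expected number of bad bits is therefore at most $m/4$, provided that
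$$r\theta^{d-1}\le\delta N/4.\tag{3}$$

*Good bits are nearly determined.* Fix $(\sigma,\mathbf g)$. For a good $i$, let $S_i$ be the set of parts containing a site of one of its $d$ positions. Lemma 2(b) gives $H(c_i)\le(d-1)\mathcal T(S_i)$. Different bits occupy different positions, so each part lies in at most $\theta$ of the sets $S_i$. By Lemma 2(a), the good bits have joint entropy at most $(d-1)\theta\,\mathcal T$. By (2), the expectation of this entropy is at most $m/4$, provided that
$$d^2\theta\log n\le m/4.\tag{4}$$

Given (3) and (4), we have $H(\mathbf c\mid\sigma,\mathbf g)\le m/2$. Then (1) gives $2nrw/\theta\ge m/4$. Since $m\ge n/(4d)$, we get $wr\ge\theta/(32d)$ as claimed.

For a small enough constant $\kappa$, the choice $\theta=\kappa\delta n/(r^{1/(d-1)}\log n)$ satisfies (3) and (4). This proves the first bound.

For $d=2$, take $\theta=\kappa\delta n/r$ instead. Condition (3) holds, and so does (4) when $r\ge\frac14\log n$. For smaller $r$ we bound the entropy of the good bits differently. Fix $(\sigma,\mathbf g)$ and color each part red or blue at random. Let $J$ be the set of good $i$ whose first position has only red sites and whose second position has only blue sites. Each good $i$ belongs to $J$ with probability at least $4^{-r}$. Lemma 2 gives $H(\mathbf c_J)\le\mathcal T$ for every coloring. Averaging over colorings and using the chain rule on the good bits,
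$$\mathcal T\ge\sum_{i\text{ good}}\Pr[i\in J]\;H(c_i\mid\text{earlier good bits})\ge4^{-r}H(\text{good bits}).$$
By (2), the expected entropy of the good bits is at most $2\sqrt n\log n\le m/4$. This replaces (4), and the second bound follows. ∎

## 5 MRFs for Parsing

We now build representations that match Theorem 1. We split a parse recursively into pieces and send each piece to a node of a fixed tree. A covering design limits the nodes that any one word can reach.

**Pieces and plans.** For an integer $m\ge1$, define the *level* of an item by $\phi_m(u)=\lfloor(|u|-1)/m\rfloor$. Every branch rule $u\to v\,v'$ satisfies
$$\phi_m(u)\ge\phi_m(v)+\phi_m(v').\tag{5}$$
The rule is *$m$-critical* if both children have lower level than $u$.

An *$m$-piece* is a pair of one of two forms:

1. $(u,\bot)$, where $\phi_m(u)=0$. We set $Y(\bot)=\emptyset$ and $\phi_m(\bot)=0$.
2. $(u,v)$, where $Y(v)\subseteq Y(u)$ and $\phi_m(u)=\phi_m(v)\ge1$.

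We call $v$ the *hole*. The *words* of the piece are $Y(u)\setminus Y(v)$. There are at most $m$ of them. They form at most $d$ maximal intervals, called *runs*, because $Y(u)$ and $Y(v)$ have at most $2d$ boundary points in all. A *filling* of the piece is a derivation from $u$ that leaves exactly the hole unexpanded, or nothing if the hole is $\bot$.

An *$m$-plan* from $u$ is defined recursively. It begins with an $m$-piece $(u,v')$. It then either stops, leaving $v'$ unexpanded if $v'\ne\bot$, or continues with an $m$-critical rule $v'\to v_1v_2$ and $m$-plans from $v_1$ and $v_2$. A plan *for* $(u,v)$ is a plan from $u$ that leaves exactly $v$ unexpanded, or nothing if $v=\bot$. The words of its pieces partition the words of $(u,v)$.

**Lemma 3** *Let $K\ge2$ be an integer and let $(u,v)$ be a $Km$-piece. Its fillings correspond bijectively to choices of an $m$-plan for $(u,v)$ together with a filling of each piece of the plan. Every such plan has fewer than $2K$ rules and fewer than $4K$ pieces.*

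**Proof:** All levels refer to $\phi_m$. Take a filling of $(u,v)$ and remove its critical rules. Consider a remaining fragment with top item $u'$. If $u'$ has level zero, then nothing below it is critical. The hole is not below it either, since a hole has positive level. So the fragment fills $(u',\bot)$.

Suppose $u'$ has positive level. By (5), a noncritical rule at this level has one child of the same level and one of level zero. Following the children of the same level, we reach the hole or the head of a critical rule. So the fragment fills an $m$-piece of the second form.

Conversely, (5) shows that a filling of an $m$-piece contains no critical rule. Substituting fillings into a plan therefore inverts this decomposition.

For the size bound, define the *loss* of a rule to be the difference between the two sides of (5). The losses in a plan sum to $\phi_m(u)-\phi_m(v)$. This is at most $K-1$, because $\phi_{Km}=\lfloor\phi_m/K\rfloor$ takes the same value on $u$ and $v$. A critical rule with at most one child of positive level has positive loss, so there are at most $K-1$ such rules. The other rules are the branching nodes of the tree formed by the critical rules and the hole. That tree has at most $K$ leaves, so it has at most $K-1$ branching nodes. Hence there are at most $2K-2$ rules and at most $4K-3$ pieces. ∎

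**The covering design.** Call a list of sets *admissible* if each set has at most $d$ elements and no element lies in more than $4d$ of the sets.

**Lemma 4** *Let $\mathcal N$ be a set of size $\nu\ge2$ and let $q\ge1$ be an integer. There are subsets $R_1,\dots,R_L$ of $\mathcal N$, with $L=O(q\log\nu)$, such that:*

1. *Each element lies in at most $\lambda=O(q^{1-1/d}\log\nu)$ of the $R_h$.*
2. *The members of any admissible list of at most $q$ subsets of $\mathcal N$ can be assigned distinct indices $h$, so that each member is contained in its $R_h$.*

*The constants depend only on $d$.*

**Proof:** Let $L=\lceil\kappa q\log\nu\rceil$ for a large constant $\kappa$. Put each element into each $R_h$ independently with probability $p=q^{-1/d}$.

Consider an admissible list with $k\le q$ members. Each member meets at most $d(4d-1)$ others, so at least $k/(4d^2)$ members are pairwise disjoint. These lie in a given $R_h$ independently, each with probability at least $1/q$. Thus $R_h$ contains some member with probability at least
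$$1-e^{-k/(4d^2q)}\ge k/(8d^2q).$$
By the Chernoff bound, the probability that fewer than $k$ of the $R_h$ contain a member is at most $\exp(-\kappa k\log\nu/(64d^2))$.

There are at most $(\nu+1)^{dk}$ such lists. For large $\kappa$, the probability that this failure occurs for any list is below $1/2$. Sublists of admissible lists are admissible, so Hall's theorem then gives property 2.

Each element lies in $pL\ge\kappa\log\nu$ sets on average. Another Chernoff bound shows that the probability that some element lies in more than $2pL$ sets is below $1/2$. ∎

**Names.** The elements of $\mathcal N$ will be short names for runs. Fix $\varepsilon>0$ and a large constant $\beta$, and put $K=2^\beta$ and $\Delta_0=\lceil2\beta/\varepsilon\rceil$. The *scale* of an interval $I$ is $s(I)=\lceil\log|I|\rceil$.

Consider a plan for some piece. Each run $I$ of a piece in the plan lies inside a run $J$ of the parent piece. Let $s=s(I)$, and call $\Delta=s(J)-s$ the *drop* of $I$. If $\Delta\le\Delta_0$, the *name* of $I$ is
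$$\bigl(\Delta,\ \lfloor\min I/2^s\rfloor\bmod2^\Delta\bigr).$$
Runs with a larger drop have no name. There are fewer than $2^{\Delta_0+1}$ possible names.

Within one plan, at most $4d$ runs have any given name. Indeed, there are at most $d$ choices for $J$, and $J$ and $\Delta$ determine $s$. Since $|J|\le2^{s+\Delta}$, at most two values of $\lfloor\min I/2^s\rfloor$ have the given residue. For each value there are at most two runs, because the runs are disjoint and longer than $2^{s-1}$.

So the sets of names of the pieces in a plan form an admissible list. Apply Lemma 4 with $q=4K$. We obtain
$$L\le C\beta K,\qquad\lambda\le C\beta K^{1-1/d},$$
where $C$ depends only on $d$ and $\varepsilon$. For every plan of every piece, fix an assignment of the pieces in the plan to distinct *slots* $h\in\{1,\dots,L\}$, such that $R_h$ contains the names of the piece in slot $h$.

**The MRF.** Given an integer $\mu$ with $1\le\mu\le n$, let $t=\lceil\log_K(n/\mu)\rceil$ and $m_\tau=\mu K^{t-\tau}$. The MRF has one variable for each node of the complete $L$-ary tree of depth $t$.

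1. At depth $\tau<t$, the value is either blank or an $m_\tau$-piece together with an $m_{\tau+1}$-plan for it.
2. At depth $t$, the value is either blank or a $\mu$-piece together with a filling.
3. At the top node, the piece must be $(\text{root},\bot)$. This is an $m_0$-piece because $m_0\ge n$.

There is an energy term joining each node to its $h$th child. It is zero if the child holds the piece that the node's plan assigns to slot $h$. It is also zero if the child is blank and no piece is assigned to that slot. Otherwise it is infinite.

A node *records* the rules in its plan or filling. When $f=1$ it also records the phrase features of their heads. Each node has an energy term equal to the total weight of the features it records. The decoder makes a feature true when it is recorded.

**Theorem 5** *Fix $f$ and $\varepsilon>0$. For every chart $\mathcal C$ of fan-out $f$ on $n\ge 2$ words, all weights, and every integer $1\le\mu\le n$, there is a faithful representation with $O(n^2)$ bags and*
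$$w=O(\mu\log|\mathcal C|),\qquad r=O\bigl((n/\mu)^{1-1/d}\,n^{2\varepsilon}\bigr).$$
*The constants depend only on $f$ and $\varepsilon$.*

**Proof:** By Lemma 3 and induction on depth, the finite energy configurations correspond bijectively to parses. Each true feature is recorded exactly once, so energy is preserved.

Take a bag for each node and for each parent–child pair. A plan has $O(K)$ components, and a filling of a $\mu$-piece has at most $2\mu$ rules. This gives the bound on the width. For large $\beta$ we have $L\le K^2$, so there are $O(L^t)=O(n^2)$ bags.

It remains to bound the spread. As the sites of a feature we take the nodes that record it in some finite energy configuration. Give each feature at most two *anchor* words:

- A terminal rule is anchored at its word.
- A branch rule is anchored at the first word of each child.
- A phrase feature, when $f=1$, is anchored at its first and last words.

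If a node records a feature, then the piece at that node contains an anchor among its words. For a terminal rule this is immediate. For a branch rule, the hole lies below at most one child. For a phrase, the yield of the hole is either disjoint from the phrase or a proper subinterval of it, and so misses one of its ends.

Hence $r\le2\max_jn_j$, where $n_j$ is the number of nodes whose piece can contain word $j$.

Consider such a node at depth $\tau$, reached through slots $h_1,\dots,h_\tau$. The runs containing $j$ along the path are nested. Their scales form a sequence
$$\lceil\log n\rceil=s_0\ge s_1\ge\dots\ge s_\tau\ge0,$$
and there are $\binom{s_0+\tau}{\tau}$ such sequences. Fix one.

If $s_{i-1}-s_i\le\Delta_0$, the run at depth $i$ has a name. Its left end lies in $(j-2^{s_i},j]$, so there are at most two possibilities for the name. There are then at most $2\lambda$ possibilities for $h_i$. At any other step there are at most $L$ possibilities, and there are at most $s_0/\Delta_0$ such steps. Therefore
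$$n_j\le(t+1)\binom{s_0+t}{t}(2\lambda)^t\,L^{s_0/\Delta_0}.$$

Let $T=\lceil\log_Kn\rceil$, so that $t\le T$ and $s_0\le\beta T$. Then $t+1\le2^T$, and the binomial coefficient is at most $(e(\beta+1))^T$. Since $L\le K^2$, the last factor is at most $2^{\varepsilon s_0}\le(2n)^\varepsilon$. Thus
$$n_j\le\bigl(4eC\beta(\beta+1)\bigr)^T\,K^{(1-1/d)t}\,(2n)^\varepsilon.$$
Choose $\beta$ large enough that $4eC\beta(\beta+1)\le K^\varepsilon$. The bound on the spread follows from $K^T\le Kn$ and $K^t\le Kn/\mu$. ∎

The construction does not depend on the weights, except through the node energies. The marginal of a feature is the sum of at most $r$ local marginals. When $\mu=1$ all tables have polynomial size.

Taking $\mu=\lceil n^a\rceil$ and comparing with Theorem 1 gives the trade-off.

**Corollary 6** *Fix $f\ge1$ and $0\le a\le1$. Consider the exponents $\alpha\ge 0$ such that every grammar of fan-out $f$ has representations of width $O(n^a\log n)$ and spread $O(n^\alpha)$ on all strings that it generates. The infimum of these exponents is*
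$$(1-a)\Bigl(1-\frac1{2f}\Bigr).$$
*It is the same whether the representations must be faithful or need only have overlap bounded away from zero.*

The threshold for polynomial size tables ($a=0$) is $1/2$ for PCFGs and $3/4$ for fan-out two. It tends to one as $f$ grows, although every one of these models has a polynomial size CFD.

## 6 Unlabeled Bracketings

The hard grammar of Section 4 uses its labels to copy information. At spread one, labels are not needed: the shape of the tree is already an obstacle. Consider the grammar $S\to SS\mid a$ on the string $a^n$. Every parse uses each production the same number of times, so $P$ is uniform on binary trees for all production weights.

**Theorem 7** *Among representations of this distribution with spread one, the least width of an exact representation is $\Theta(n)$. There is $\varepsilon_0>0$ such that, for each fixed $0<\varepsilon\le\varepsilon_0$, the least width at total variation error $\varepsilon$ is $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.*

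The proof is in the appendix. The lower bounds apply in particular to any MRF that has the phrase features among its variables, whatever other variables it has.

The exact bound uses only a cover of the parses by product sets across one cut. Structured decomposable circuits supply such covers [13, 2], so they need size $2^{\Omega(n)}$ for this feasible set. The cubic size CFD of [11] therefore depends on being able to factor differently in different cases.

## 7 Conclusions

We have determined, up to factors $n^{o(1)}$, which combinations of tree width and locality allow grammars to be written as Markov random fields. For PCFGs the boundary is $wr^2=n$, and for fan-out $f$ it is $wr^{2f/(2f-1)}=n$. Exact representation and very weak approximation have the same boundary.

In particular, the difficulty that motivated case-factor diagrams is not a defect of one encoding. Any MRF that keeps each feature in one table needs exponentially large tables, and about $\sqrt n$ copies of each feature are necessary and sufficient to remove this cost.

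Two questions remain. The polynomial size tables of Theorem 5 have a degree that grows as $\varepsilon$ decreases, and we do not know the best running time at the threshold. Also, Theorem 1 uses the nonnegativity of probabilities, so it does not cover networks with signed entries.

## Appendix: Proof of Theorem 7

We use one published fact: the height of a uniformly random binary tree with $n$ leaves has second moment $O(n)$ [6].

For the exact upper bound, a single variable can hold the whole tree. It has at most $4^n$ values.

For the approximate upper bound, use a chain whose $i$th variable lists the rules on the path from the root to word $i$. Require consecutive paths to agree on the rules whose spans contain both words. The consistent configurations correspond bijectively to parses, and each feature can be read from the path to its first word. Now restrict the paths to length $O(\sqrt n)$. By Markov's inequality, a suitable constant discards probability at most $\varepsilon$. The width is then $O(\sqrt n\log n)$.

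For the lower bounds, identify parses with triangulations of the convex polygon with vertices $1,\dots,n+1$. The phrase covering words $i$ through $k-1$ is the chord $(i,k)$. Call $p\in\{2,5,8,\dots\}$, with $p\le n$, a *center*, and call the diagonal $(p-1,p+1)$ its *ear*.

Make the junction tree binary, with each site on its own leaf. Some edge has at least a third of the ears on each side. It divides all diagonals into two classes $A$ and $B$, according to the location of their sites. For an assignment $y$, write $y_A$ and $y_B$ for its true diagonals in each class.

Split the centers whose ears are in $A$ at their median. At least half of the other centers lie on one side of this point. We thus obtain sets $U$ and $W$ of centers, with $|U|=|W|=\Omega(n)$, such that $U$ lies to the left of $W$ and their ears lie in opposite classes.

For $p\in U$ and $q\in W$, consider the hexagon with vertices
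$$p-1,\ p,\ p+1,\ q-1,\ q,\ q+1.$$
The diagonal $(p,q)$ is in the opposite class from one of the two ears. Suppose this is the ear of $p$; the other case is symmetric. Call the hexagon *active* in a triangulation that contains its six sides and the diagonals $(p-1,q)$ and $(p+1,q)$. Such a triangulation contains exactly one of $(p,q)$ and the ear of $p$. We may *flip* the hexagon by exchanging these two diagonals, one of which is in $A$ and the other in $B$.

Two distinct hexagons have crossing sides unless they are nested and share no vertex. So the active hexagons of a triangulation are nested and vertex disjoint, and flips do not change which hexagons are active. The triangulations therefore fall into *flip classes*. The class of $y$ has $2^{k(y)}$ members, where $k(y)$ is the number of active hexagons.

**Lemma 8** *Let $D\subseteq B$. Each flip class has at most one member $y$ for which $y_A\cup D$ is a triangulation.*

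**Proof:** Suppose that $y$ and $y'$ are two such members. Then $y_A\ne y'_A$. Both sets are contained in the member of the class that uses the $A$ diagonal in every active hexagon, so they do not cross each other. Neither crosses $D$. Hence $y_A\cup y'_A\cup D$ is a noncrossing set that strictly contains a triangulation, which is impossible. ∎

**Lemma 9** *There are constants $\kappa,\gamma>0$ such that, for large $n$, a uniformly random triangulation has $k(y)\ge\kappa\sqrt n$ with probability at least $\gamma$.*

**Proof:** Let $C_j=\Theta(4^j(j+1)^{-3/2})$ be the Catalan numbers. The hexagon of $p$ and $q$ is active with probability
$$\frac{2\,C_{q-p-3}\,C_{n-(q-p)-2}}{C_{n-1}}=\Omega(n^{-3/2}).$$
There are $\Omega(n^2)$ hexagons, so $\mathbb E\,k=\Omega(\sqrt n)$. Active hexagons give nested phrases, so $k$ is at most the height of the tree. Hence $\mathbb E\,k^2=O(n)$. The claim follows from the Paley–Zygmund inequality. ∎

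**Proof of the lower bounds:** Suppose the representation has error $\varepsilon$. Let $\sigma$ be the value of the variables shared across the chosen edge. Given $\sigma$, the decoded sets $y_A$ and $y_B$ are independent. Their union is a triangulation with overall probability at least $1-\varepsilon$. By averaging, we can choose a set $D_\sigma\subseteq B$ for each $\sigma$ so that $y_A\cup D_\sigma$ is a triangulation with probability at least $1-\varepsilon$.

Let $E$ be the set of assignments $y$ such that $y_A\cup D_\sigma$ is a triangulation for some $\sigma$. Then $Q(E)\ge1-\varepsilon$, and so $P(E)\ge1-2\varepsilon$. By Lemma 8, $E$ contains at most $2^w$ members of each flip class.

If $\varepsilon=0$, then $E$ contains every triangulation. Matching $U$ to $W$ in nested order gives a triangulation with $|U|$ active hexagons. Hence $w\ge|U|=\Omega(n)$.

Finally, suppose $w\le\kappa\sqrt n-1$. Then $E$ misses at least half of every flip class with $k\ge\kappa\sqrt n$. Lemma 9 gives $P(E)\le1-\gamma/2$, so $\varepsilon\ge\gamma/4$. The theorem follows with $\varepsilon_0=\gamma/5$. ∎
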